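# The optimal conditioning exponent of low-rank parallel-in-time preconditioners for the Sinc-Nyström method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wu precondition the Sinc-Nyström all-at-once system by a rank-one perturbation of its time matrix, which they apply in parallel through diagonalization. We determine how well conditioned such a diagonalization can be for linear constant-coefficient problems, with the Sinc parameters of their experiments. Fix $r\ge1$, and consider all perturbations of rank at most $r$ that keep the preconditioned spectrum within distance $\rho$ of $1$ for every coefficient matrix with imaginary spectrum. For small $\rho$, down to about the discretization error, the least condition number of an eigenvector matrix is $\rho^{-1/(r+1)}$, up to factors polynomial in the number of time points. In the quadrature norm the lower bound loses only a factor $\log(1/\rho)$. For the preconditioner of Liu and Wu we prove the corresponding lower bound $\rho^{-1}$, so it is not optimal even in rank one. An explicit rank-one perturbation with the same preconditioned spectrum attains the exponent $1/2$.

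## 1. Introduction

The Sinc-Nyström method [12] solves $y'=Ky+f$ with root-exponential accuracy, but it couples all of its $m$ time points. The resulting all-at-once matrix is $\mathcal A=I-I^{(-1)}D\otimes K$, where $I^{(-1)}$ is a dense Toeplitz matrix and $D$ is diagonal. Liu and Wu [8] proposed the preconditioner
$$\mathcal P(\omega)=I-S(\omega)D\otimes K,\qquad S(\omega)=I^{(-1)}-\tfrac\omega2\mathbf 1\mathbf 1^{\mathsf T},$$
where $\mathbf 1$ is the vector of ones. After $S(\omega)D$ is diagonalized, applying $\mathcal P(\omega)^{-1}$ amounts to $m$ independent shifted solves. For parabolic and wave problems, their estimates put the spectrum of $\mathcal P(\omega)^{-1}\mathcal A$ within $\omega/(1-\omega)$ of $1$.

A small $\omega$ has a price, because the roundoff error grows with the condition number of the eigenvector matrix [2]. In the experiments of [8, §3.2] this number behaves like $1/\omega$, and its analysis is left open there. We ask how much of this growth is forced by the low rank of the perturbation. The answer has two parts.

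First, we construct better preconditioners. For each fixed $r$, large $m$ and suitable small $\omega$, there is a perturbation of rank at most $r$ whose condition number is at most $m^{O(1)}\omega^{-1/(r+1)}$. It uses the same shifts as $\mathcal P(\omega)$ and has the same preconditioned spectrum. For $r=1$ it is given by the formula (3.5). For normal $K$, the error bound of the stationary iteration in the quadrature norm then lags that of $\mathcal P(\omega)$ by at most one step and a factor $3$.

Second, we prove that the exponent $1/(r+1)$ cannot be lowered, as long as the clustering radius is not much below the discretization error. This holds for all perturbations of rank at most $r$ that cluster the spectrum for every wave problem. The same argument proves the lower bound suggested by the experiments on $\mathcal P(\omega)$. Theorem 4.2 collects these statements.

Diagonalization in time goes back to Maday and Rønquist [9]. The conflict between convergence and conditioning is familiar from $\alpha$-circulant preconditioners [2], whose eigenvector matrices have condition number about $1/\alpha$; see [6] for recent convergence theory. Known remedies change the time discretization [7], or add low-rank correction or interpolation steps [5]. We keep both the discretization and the form of the preconditioner. In this setting we know of no earlier lower bound over all low-rank perturbations, and of no construction with an exponent below one.

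Our tools come from function theory: the Livšic characteristic function and the associated functional model [10], and Mills' lemma on splitting a Blaschke product [3, Ch. X]. Exponents inversely proportional to a rank also occur in the singular value bounds of Beckermann and Townsend [1].

Section 2 collects properties of the Sinc-Nyström matrix. Section 3 constructs and analyzes the preconditioners. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The Sinc-Nyström matrix and the admissible preconditioners

Vector and matrix norms are Euclidean, and $\mathbb C_+$ is the open right half-plane. We write $x\lesssim y$ if $x\le m^{c}y$ with $c$ depending only on $r$. Since $m\ge3$, this notation absorbs constants.

### 2.1. The all-at-once system

We scale the time interval to $(0,1)$ and use the parameters of the experiments in [8]:
$$m=2M+1,\quad h=\frac{\pi}{\sqrt{2M}},\quad t_j=\frac{e^{jh}}{1+e^{jh}},\quad d_j=ht_j(1-t_j)\qquad(|j|\le M).$$
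The discretization error is measured by $\varepsilon_M=e^{-\pi\sqrt{M/2}}$. The matrices in $\mathcal A$ are
$$D=\operatorname{diag}(d_j),\qquad I^{(-1)}=S+\tfrac12\mathbf 1\mathbf 1^{\mathsf T},\qquad S_{jl}=\frac1\pi\int_0^\pi\frac{\sin((j-l)\theta)}{\theta}\,d\theta .$$

We call $G\in\mathbb C^{m\times m}$ **$(r,\rho)$-admissible** if

- $\operatorname{rank}(G-I^{(-1)}D)\le r$, and
- for every $K$ with $\sigma(K)\subset\mathrm i\mathbb R$, the matrix $\mathcal P=I-G\otimes K$ is invertible and $\sigma(\mathcal P^{-1}\mathcal A)\subset\{z:|z-1|\le\rho\}$.

By triangularizing $K$, every statement about $\sigma(\mathcal P^{-1}\mathcal A)$ reduces to scalar $K$.

Let $\kappa(G)$ be the infimum of $\operatorname{Cond}_2(V)$ over all eigenvector matrices $V$ of $G$, with $\kappa(G)=\infty$ if $G$ is defective. Its analogue in the quadrature norm $\|D^{1/2}x\|$ is $\kappa_D(G)=\kappa(D^{1/2}GD^{-1/2})$.

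We mostly work with
$$A=D^{1/2}I^{(-1)}D^{1/2},\qquad b=D^{1/2}\mathbf 1,\qquad A_\omega=D^{1/2}S(\omega)D^{1/2}=A-\tfrac\omega2bb^* .$$
Since $S$ is skew-symmetric,
$$A+A^*=bb^*.\tag{2.1}$$
Comparison with an integral gives $\|b\|^2\le1+h/4\le2$. Since $|S_{jl}|\le1$, we also have $\|A\|\le\|A\|_F\le3$.

### 2.2. Spectrum and change of norm

Han and Xu [4] proved that $\sigma(I^{(-1)})\subset\mathbb C_+$. We need this inclusion, which goes back to a conjecture of Stenger, with the factor $D$ present, so we include a proof.

**Lemma 2.1.** *Let $X=\operatorname{diag}(-M,\dots,M)$. If $\mathbf 1^{\mathsf T}w=0$, then*
$$2\operatorname{Re}\,(Xw)^*Sw\le-\pi^{-2}\|w\|^2.\tag{2.2}$$
*Moreover, $\sigma(A_\omega)\subset\mathbb C_+$ for $0\le\omega<1$.*

*Proof.* The left side of (2.2) is $w^*(XS-SX)w$. Integration by parts gives
$$(j-l)S_{jl}=\frac{1-\cos((j-l)\pi)}{\pi^2}+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos((j-l)\theta)}{\theta^2}\,d\theta .$$
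Put $\hat w(\theta)=\sum_jw_je^{\mathrm ij\theta}$. Since $\hat w(0)=0$,
$$w^*(XS-SX)w=-\frac{|\hat w(\pi)|^2}{\pi^2}-\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat w(\theta)|^2}{\theta^2}\,d\theta ,$$
and Parseval's identity gives (2.2).

Next, $A_\omega+A_\omega^*=(1-\omega)bb^*$, so no eigenvalue has negative real part. If $A_\omega x=\mathrm i\nu x$ with $\nu$ real, then $b^*x=0$. Hence $w=D^{1/2}x$ satisfies $\mathbf 1^{\mathsf T}w=0$ and $Sw=\mathrm i\nu D^{-1}w$. The left side of (2.2) then vanishes, so $w=0$. ∎

The next lemma will transfer our bounds from $\kappa_D$ to $\kappa$. The obvious similarity $D^{1/2}$ would lose a root-exponential factor.

**Lemma 2.2.** *For $0\le\omega\le\frac12$, the matrix $Z_\omega=A_\omega^{-1/2}D^{1/2}$ satisfies $Z_\omega S(\omega)DZ_\omega^{-1}=A_\omega$ and $\operatorname{Cond}_2(Z_\omega)\lesssim1$.*

*Proof.* The identity is immediate. Put $J=S(\omega)$.

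We first show that $\|J'^{-1}\|\lesssim1$ for every principal submatrix $J'$ of $J$. Let $J'w=y$ and $\tau=(\|w\|\|y\|)^{1/2}$. From $\operatorname{Re}w^*y=\frac{1-\omega}2|\mathbf 1^{\mathsf T}w|^2$ we get $|\mathbf 1^{\mathsf T}w|\le2\tau$. So the projection $w_0$ of $w$ onto $\mathbf 1^\perp$ satisfies $\|w-w_0\|\le2\tau$. Applying (2.2) to $w_0$, extended by zeros, gives $\|w_0\|\le2\pi^2M\|J'w_0\|$. Hence $\|w\|\lesssim\|y\|+\tau$, which implies $\|w\|\lesssim\|y\|$.

Now let $\mu>0$ and $(J^{-1}+\mu D)x=y$. Put $w=J^{-1}x$ and $\tau=(\|x\|\|y\|)^{1/2}$. Since $\operatorname{Re}x^*w\ge0$,
$$\mu\|D^{1/2}x\|^2\le\tau^2.\tag{2.3}$$
Split the indices into block 1, where $\mu d_j\ge1$, and block 2, where $\mu d_j<1$. By (2.3), $\|x_1\|\le\tau$ and $\|w_2\|=\|y_2-\mu D_2x_2\|\le\|y\|+\tau$. The equation $J_{11}w_1=x_1-J_{12}w_2$ then gives $\|x\|\lesssim\|w\|\lesssim\|y\|+\tau$. Thus $\|x\|\lesssim\|y\|$. Together with (2.3) and $\|x\|\le d_M^{-1/2}\|D^{1/2}x\|$, this yields
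$$\|D^{1/2}(J^{-1}+\mu D)^{-1}\|\lesssim\min\{1,\ \mu^{-1/2},\ \mu^{-1}d_M^{-1/2}\}.$$
The integral formula for the principal square root now gives
$$\|A_\omega^{1/2}D^{-1/2}\|=\Big\|\frac1\pi\int_0^\infty D^{1/2}(J^{-1}+\mu D)^{-1}\frac{d\mu}{\sqrt\mu}\Big\|\lesssim4+\log\frac1{d_M}\lesssim1 .$$
Reversing the indices maps $J$ to $J^{\mathsf T}$ and fixes $D$, so $Z_\omega^{-1}=D^{-1/2}A_\omega^{1/2}$ has the same norm. Finally, $Z_\omega=A_\omega^{1/2}D^{-1/2}J^{-1}$. ∎

### 2.3. The characteristic function

For a matrix $C$ with $\sigma(C)\subset\mathbb C_+$, define the Blaschke product
$$\Theta_C(\lambda)=\frac{\det(\lambda-C)}{\det(\lambda+C^*)}.$$
For $\lambda\in\mathbb C_+$, its modulus is the product of the distances $p(\lambda,\lambda')$ over the eigenvalues $\lambda'$ of $C$, where
$$p(\lambda,\lambda')=\frac{|\lambda-\lambda'|}{|\lambda+\bar\lambda'|},\qquad 1-p(\lambda,\lambda')^2=\frac{4\operatorname{Re}\lambda\operatorname{Re}\lambda'}{|\lambda+\bar\lambda'|^2}.\tag{2.4}$$
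Put $R=\Theta_A$. By (2.1) and the determinant formula for rank-one updates,
$$R(\lambda)=1-b^*(\lambda+A^*)^{-1}b,\qquad \frac1{R(\lambda)}=1+b^*(\lambda-A)^{-1}b.\tag{2.5}$$

We use the following case of [11, Thm. 2.9]. There is an absolute constant $c$ such that, if $f$ is analytic and $|f|\le1$ in the disc with diameter $(0,1)$, then
$$\Big|\int_0^{t_j}f-\sum_lI^{(-1)}_{jl}d_lf(t_l)\Big|\le c\,\varepsilon_M,\qquad\Big|\int_0^1f-\sum_ld_lf(t_l)\Big|\le c\,\varepsilon_M.\tag{2.6}$$

**Lemma 2.3.** *There is an absolute constant $c_0$ such that $|R(1/s)-e^{-s}|\le c_0s^2\varepsilon_M$ for all $s\ge1$.*

*Proof.* Let $y=D^{1/2}(e^{-st_j})_j$. By (2.6) with $f(t)=e^{-st}$,
$$\|(I+sA)y-b\|\le cs\varepsilon_M\|b\|,\qquad|1-sb^*y-e^{-s}|\le cs\varepsilon_M .$$
Since $A$ and $b$ are real, $R(1/s)=1-sb^*(I+sA)^{-1}b$. The claim follows because $\|(I+sA)^{-1}\|\le1$. ∎

The following facts are standard in the functional model [10]. Write $L^2=L^2(\mathrm i\mathbb R,|d\lambda|/2\pi)$.

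**Lemma 2.4.**

1. *If $f$ is analytic near $\sigma(A)$, then $b^*f(A)(\lambda-A)^{-1}b$ is the sum of the principal parts of $f/R$ at $\sigma(A)$.*
2. *For every $x$, both $b^*(\lambda-A)^{-1}x$ and $x^*(\lambda-A)^{-1}b$ have $L^2$ norm $\|x\|$.*
3. *If $f$ is rational and bounded in $\mathbb C_+$, then $\|f(A)\|\le\sup_{\mathrm i\mathbb R}|f|$. If also $f(\infty)=0$, then $\|f(A)b\|$ and $\|b^*f(A)\|$ are at most $\|f\|_{L^2}$.*

*Proof.* Part 1 follows from (2.5), because $(f(\lambda)-f(A))(\lambda-A)^{-1}$ is analytic near $\sigma(A)$. For part 2, (2.1) gives $\int_0^\infty|b^*e^{-tA}x|^2dt=\|x\|^2$, and likewise for $A^*$; now apply Plancherel's theorem. The first claim in part 3 is von Neumann's inequality. The second follows from parts 1 and 2, since $|R|=1$ on $\mathrm i\mathbb R$ and taking principal parts in $\mathbb C_+$ is an orthogonal projection in $L^2$. ∎

## 3. The preconditioners and the conditioning analysis

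For a scalar coefficient $K=1/\lambda$, preconditioning $I-KA$ by $I-KC$ gives the iteration matrix
$$E_C(\lambda)=I-(\lambda-C)^{-1}(\lambda-A)=(\lambda-C)^{-1}(A-C).$$
We write $E_\omega$ when $C=A_\omega$. Throughout this section $0<\omega\le\frac12$ and
$$\alpha=\frac{\omega}{2-\omega}\le\frac13 .$$

### 3.1. Splitting the spectrum of $A_\omega$

Put $g=\alpha(1-R)/(R+\alpha)$. From (2.5) we obtain
$$\frac{\det(\lambda-A_\omega)}{\det(\lambda-A)}=\frac1{1-g}=\frac1{1+\alpha}+\frac{\omega}{2R},\qquad\Theta:=\Theta_{A_\omega}=\frac{R+\alpha}{1+\alpha R}.\tag{3.1}$$
The Cayley–Hamilton theorem gives $R(A)=0$, and hence $\Theta(A)=\alpha I$.

The matrix $E_\omega=\frac\omega2(1-g)(\lambda-A)^{-1}bb^*$ has rank one and trace $g$. For $\operatorname{Re}\lambda\le0$ we have $|1/R|\le1$, so
$$|g|\le\frac{2\alpha}{1-\alpha}=\frac\omega{1-\omega},\qquad|1-g|\ge1.\tag{3.2}$$
This recovers the clustering radius of [8].

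The eigenvalues $\lambda_1,\dots,\lambda_m$ of $A_\omega$ are the roots of $R=-\alpha$. When they are simple, put
$$\delta_k=\prod_{l\ne k}p(\lambda_k,\lambda_l)=2\operatorname{Re}\lambda_k\,|\Theta'(\lambda_k)|=\frac{2\operatorname{Re}\lambda_k\,|R'(\lambda_k)|}{1-\alpha^2}.\tag{3.3}$$
We call $\alpha$ **regular** if the disc $|z+\alpha|<\alpha/(8m)$ contains no critical value of $R$.

**Lemma 3.1.** *Every interval $[\alpha_0/2,\alpha_0]\subset(0,\frac13]$ contains a regular $\alpha$. For such $\alpha$ the $\lambda_k$ are simple and $\delta_k\ge\alpha/(8m)$. Moreover, there are univalent maps $f_k$ from the unit disc onto disjoint domains $\Omega_k\subset\mathbb C_+\cap\{|\lambda|\le7\}$ with*
$$f_k(0)=\lambda_k,\qquad R(f_k(\zeta))=-\alpha+\frac{\alpha\zeta}{8m}.$$

*Proof.* There are at most $2m-2$ critical values, and each excludes an interval of length at most $\alpha_0/(4m)$. This proves existence.

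The function $R$ maps $\mathbb C_+$ properly onto the unit disc with degree $m$. It therefore has $m$ inverse branches with disjoint images on any disc free of critical values. These give the $f_k$. On $\Omega_k$ we have $|R|\le\frac12$, so (2.5) forces $|\lambda|\le\|A\|+2\|b\|^2\le7$. Schwarz's lemma gives $|f_k'(0)|\le2\operatorname{Re}\lambda_k$, and (3.3) turns this into $\delta_k\ge\alpha/(8m)$. ∎

Given a partition of the simple eigenvalues into classes $\Lambda_1,\dots,\Lambda_{r+1}$, put
$$\Theta_j(\lambda)=\prod_{\lambda_l\in\Lambda_j}\frac{\lambda-\lambda_l}{\lambda+\bar\lambda_l},\qquad\delta_{k,j}=\prod_{\lambda_l\in\Lambda_j,\ l\ne k}p(\lambda_k,\lambda_l).$$
The next lemma is the finite form of Mills' lemma [3, Ch. X], for $r+1$ classes.

**Lemma 3.2.** *There is a partition such that, whenever $\lambda_k\in\Lambda_i$,*
$$\delta_{k,i}\ge\delta_{k,j}\ \text{ for all }j,\qquad\text{and hence}\qquad\delta_{k,i}\ge\delta_k^{1/(r+1)}.\tag{3.4}$$

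*Proof.* Maximize the product of $p(\lambda_k,\lambda_l)$ over the pairs that lie in a common class. Moving $\lambda_k$ from $\Lambda_i$ to $\Lambda_j$ multiplies this product by $\delta_{k,j}/\delta_{k,i}$. Also $\prod_j\delta_{k,j}=\delta_k$. ∎

From now on the partition satisfies (3.4).

### 3.2. The preconditioner for $r=1$

We conjugate $A_\omega$ by a function of $A$. This leaves $A$ and the preconditioned spectrum unchanged, but it moves the eigenvectors. Since $\Theta_1(A)\Theta_2(A)=\alpha I$, we can define
$$C=\Theta_1(A)A_\omega\Theta_1(A)^{-1}=A-\frac{\Theta_1(A)\,bb^*\,\Theta_2(A)}{1+\alpha}.\tag{3.5}$$
The corresponding preconditioner is $I-(D^{-1/2}CD^{1/2})\otimes K$.

Let $\chi_k(\lambda)=\sqrt{2\operatorname{Re}\lambda_k}/(\lambda-\lambda_k)$, a unit vector in $L^2$. We use the Carleson embedding theorem in its reproducing kernel form [10, Lecture VII]. It states that the norm $\gamma$ of the Gram matrix of the $\chi_k$ is at most an absolute constant times $\max_k\sum_l|\langle\chi_k,\chi_l\rangle|^2$. Since $|\langle\chi_k,\chi_l\rangle|^2=1-p(\lambda_k,\lambda_l)^2$, this gives
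$$\gamma\le c\,\big(1+2\log\max_k\delta_k^{-1}\big).\tag{3.6}$$

**Theorem 3.3.** *Suppose that $A_\omega$ has simple eigenvalues, and put $\kappa_\omega=\kappa(A_\omega)$. The matrix (3.5) satisfies*
$$\kappa(C)\le c\,(1+\log\kappa_\omega)\big(\sqrt{\kappa_\omega}+\alpha\kappa_\omega\big)$$
*with an absolute constant $c$. If $\alpha$ is regular, then also*
$$\kappa(C)\le c\,\log(m/\alpha)\big(\sqrt{m/\alpha}+m\big).$$
*For $\operatorname{Re}\lambda\le0$, the matrix $E_C$ is similar to $E_\omega$, and $\|E_C^{j+1}\|\le3\|E_\omega^j\|$ for all $j\ge1$.*

*Proof.* We have $E_C=\Theta_1(A)E_\omega\Theta_1(A)^{-1}$ and $E_\omega^2=gE_\omega$. Hence
$$E_C^{j+1}=(g/\alpha)\,\Theta_1(A)E_\omega^j\Theta_2(A).$$
The last claim now follows from (3.2) and Lemma 2.4.

Right and left eigenvectors of $A_\omega$ are
$$x_k=\alpha\chi_k(A)b,\qquad y_k^*=\alpha b^*\chi_k(A).$$
For $x=(\lambda-A)^{-1}b$, equation (2.1) gives $2\operatorname{Re}\lambda\,\|x\|^2=|1+b^*x|^2-1=|R(\lambda)|^{-2}-1$. So $\|x_k\|^2=1-\alpha^2$, and likewise $\|y_k\|^2=1-\alpha^2$. Differentiating (2.5) gives $|y_k^*x_k|=(1-\alpha^2)\delta_k$. Thus the $k$th spectral projector of $A_\omega$ has norm $1/\delta_k$, and in particular $1/\delta_k\le\kappa_\omega$.

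For a finite Blaschke product $B$, put $\psi_k^B=(B-B(\lambda_k))\chi_k$. This is the orthogonal projection of $B\chi_k$ onto the Hardy space of $\mathbb C_+$. By Lemma 2.4, the matrix with columns $\psi_k^B(A)b$ therefore has norm at most $\sqrt\gamma$. Moreover,
$$x_k=\psi_k^R(A)b,\qquad\Theta_1(A)x_k=\Theta_1(\lambda_k)x_k+\alpha\,\psi_k^{\Theta_1}(A)b.\tag{3.7}$$

Put $s_k=|\Theta_1(\lambda_k)|+\alpha$ and $s_k'=|\Theta_2(\lambda_k)|+\alpha$. The matrix $V$ with columns $\Theta_1(A)x_k/s_k$ diagonalizes $C$, and (3.7) shows that $\|V\|\le2\sqrt\gamma$. In the same way, the matrix $V'$ with rows $y_k^*\Theta_2(A)/s_k'$ has norm at most $2\sqrt\gamma$. Their product is
$$V'V=\operatorname{diag}\big(\alpha\,y_k^*x_k/(s_ks_k')\big).$$
One of $\Theta_1(\lambda_k)$ and $\Theta_2(\lambda_k)$ vanishes, and by (3.4) the other has modulus at most $\sqrt{\delta_k}$. Hence $s_ks_k'\le\alpha(\sqrt{\delta_k}+\alpha)$, and
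$$\operatorname{Cond}_2(V)\le\frac{4\gamma}{1-\alpha^2}\max_k\big(\delta_k^{-1/2}+\alpha\delta_k^{-1}\big).$$
Now use (3.6), together with $1/\delta_k\le\kappa_\omega$ or with Lemma 3.1. ∎

**Remark 3.1.** The mechanism is easy to see in continuous time. There $\mathcal P(\omega)$ replaces the condition $y(0)=0$ by $y(0)=-\alpha y(1)$, so its eigenfunctions grow by a factor $1/\alpha$ across the interval. Let $a^2=-\alpha$, and conjugate by the operator "delay by $\frac12$, minus $a$", which commutes with integration. The conditions become
$$y(0)=a\,y(\tfrac12-)+a^2y(1),\qquad y(\tfrac12+)=-a\,y(1).$$
Each eigenfunction is now concentrated on one half of the interval, where it grows only by $\alpha^{-1/2}$. In (3.5), the factor $\Theta_1(A)$ plays the role of this operator.

### 3.3. The preconditioner for $r\ge2$

A conjugation as in (3.5) keeps the rank equal to one, so a different construction is needed. We first build an $r\times r$ rational matrix function with eigenvalues $g,0,\dots,0$, and then realize it by a perturbation of $A$. In this subsection $\alpha$ is regular, and $\alpha$ and $\varepsilon_M$ are smaller than a constant depending only on $r$.

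**Lemma 3.4.** *Each class $\Lambda_j$ contains a point $\nu_j$ with $1/\operatorname{Re}\nu_j\lesssim1$.*

*Proof.* Fix $L$ with $4e^{-L}<(8r+9)^{-r}$, and put $\tau=1/(16Lm)$. For $x\in[\frac1{2L},\frac1L]$, Lemma 2.3 and the smallness assumption give $|\Theta(x)|\le|R(x)|+\alpha\le2e^{-L}$.

Suppose that at most $r$ eigenvalues have real part at least $\tau$. Some $x$ in this interval has distance at least $1/(4(r+1)L)$ from all of them, so $p(x,\lambda_k)\ge1/(8r+9)$ for each. By (2.4), all other eigenvalues satisfy $1-p(x,\lambda_k)^2\le4\tau/x\le1/(2m)$. Hence $|\Theta(x)|\ge\frac12(8r+9)^{-r}$, a contradiction.

So $r+1$ eigenvalues have real part at least $\tau$. If they lie in distinct classes, we are done. Otherwise two of them, $\lambda_k$ and $\lambda_l$, lie in one class $\Lambda_i$. For $j\ne i$, (3.4) gives $\delta_{k,j}\le p(\lambda_k,\lambda_l)$. Using (2.4) and $|\lambda_k|,|\lambda_l|\le7$, we obtain
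$$\frac{\tau^2}{49}\le1-\delta_{k,j}^2\le\frac4\tau\sum_{\lambda\in\Lambda_j}\operatorname{Re}\lambda .$$
Hence $\Lambda_j$ contains a point with real part at least $\tau^3/(196m)$. ∎

#### 3.3.1. Construction

For $2\le j\le r$ put
$$\varphi_j=\frac{\operatorname{Re}\nu_j}{\lambda+\bar\nu_j},\qquad\beta_j=\frac{\varphi_j}{\Theta_j},\qquad\varphi=\varphi_2\cdots\varphi_r .$$
The function $\beta_j$ has simple poles at $\Lambda_j$, has no other poles, and vanishes at infinity. It satisfies $|\beta_j|\le1$ for $\operatorname{Re}\lambda\le0$. By Lemma 3.4,
$$|1/\beta_j|\lesssim1\ \text{ on every }\Omega_k,\qquad\|\varphi(A)^{-1}\|\lesssim1.\tag{3.8}$$

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb C^r$. For $1\le i\le r$ define
$$H_i=g\,e_ie_i^{\mathsf T}+\sum_{j=2}^r\beta_je_je_{j-1}^{\mathsf T},\qquad\Phi_i=I-\sum_{j=i+1}^r\frac g{\beta_j}e_{j-1}e_j^{\mathsf T},$$
and set $H_{r+1}=H_r$ and $\Phi_{r+1}=I$. Comparing columns shows that $H_r\Phi_i=\Phi_iH_i$.

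At a point of $\Lambda_i$, only one row of $H_i$ has a pole. We now glue these local forms together. Let $P_j$ denote the sum of the principal parts at $\Lambda_1\cup\dots\cup\Lambda_j$. Define a unit upper triangular matrix $Y(\lambda)$ by its columns
$$Y_1=e_1,\qquad Y_{j+1}=e_{j+1}+P_j\Big[\frac g{\beta_{j+1}}Y_j\Big].\tag{3.9}$$
Then $Y(\infty)=I$. Put $W_i=Y\Phi_i$ and
$$H=YH_rY^{-1}=W_iH_iW_i^{-1}\qquad(1\le i\le r+1).\tag{3.10}$$

**Lemma 3.5.** *For $\lambda_k\in\Lambda_i$, the matrices $W_i^{\pm1}$ are analytic at $\lambda_k$ and $\|W_i^{\pm1}(\lambda_k)\|\lesssim1$. For $\operatorname{Re}\lambda\le0$ we have $\|Y^{\pm1}(\lambda)\|\lesssim1$.*

*Proof.* The $j$th column of $W_i$ is $Y_j$ if $j\le i$, and $Y_j-(g/\beta_j)Y_{j-1}$ if $j>i$. By (3.9), neither has a pole in $\Lambda_i$.

For the bounds, put $\Omega_k(t)=f_k(\{|\zeta|<t\})$ and let $t\le\frac1{16}$. Koebe's theorems give three facts:

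- $\Omega_k(8t)$ contains the disc of radius $2t|f_k'(0)|$ about $\lambda_k$;
- $\partial\Omega_k(t)$ lies within distance $1.14\,t|f_k'(0)|$ of $\lambda_k$;
- $\partial\Omega_k(t)$ has length at most $1.3\cdot2\pi t|f_k'(0)|$.

Suppose that $F$ is meromorphic in $\Omega_k$ with no pole other than $\lambda_k$. By Cauchy's formula, its principal part is then bounded outside $\Omega_k(8t)$ by $2\max_{\partial\Omega_k(t)}|F|$.

On $\partial\Omega_k(t)$ we have $|g|\le16m/t$. Put $\tau_j=8^{j-r}/16$. By (3.8), (3.9) and induction on $j$, we get $\|Y_j\|\lesssim1$ outside $\bigcup_k\Omega_k(\tau_j)$. This bounds $Y$ for $\operatorname{Re}\lambda\le0$, and it bounds $W_i$ on $\partial\Omega_k(\frac1{16})$. The maximum principle then bounds $W_i(\lambda_k)$. The claims for the inverses follow because these matrices are unit triangular of order $r$. ∎

Define
$$\Gamma=(I-H)^{-1},\qquad a^{\mathsf T}=\frac{e_r^{\mathsf T}\Gamma}{\Theta_{r+1}},\qquad\tilde a=\frac{\Gamma e_1}{\Theta_1}.$$
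By Lemma 3.5 and (3.2), all three have norm $\lesssim1$ on $\mathrm i\mathbb R$.

**Lemma 3.6.** *There are $U\in\mathbb C^{m\times r}$ and $Q\in\mathbb C^{r\times m}$ such that*
$$\Gamma=I+Q(\lambda-A)^{-1}U,\quad a^{\mathsf T}=e_r^{\mathsf T}+b^*(\lambda-A)^{-1}U,\quad\tilde a=e_1+\frac{Q\varphi(A)(\lambda-A)^{-1}b}{1+\alpha}.\tag{3.11}$$

*Proof.* We first show that the three functions have poles only in $\sigma(A)$. By (3.1), the only other candidates are the $\lambda_k$.

Let $\lambda_k\in\Lambda_i$ and $i'=\min(i,r)$. The matrix $(I-H_i)^{-1}$ is lower triangular. Its $(l,j)$ entry is $\beta_{j+1}\cdots\beta_l$, multiplied by $1/(1-g)$ when $j\le i'\le l$. So $\beta_i$ occurs only together with $1/(1-g)$, which vanishes at $\lambda_k$. By (3.10) and Lemma 3.5, $\Gamma$ is analytic at $\lambda_k$.

The factor $1/(1-g)$ occurs in the whole first column when $i=1$, and in the whole last row when $i=r+1$. Since $W_ie_1=e_1$ and $e_r^{\mathsf T}W_i=e_r^{\mathsf T}$, the functions $\tilde a$ and $a$ are analytic at $\lambda_k$ too.

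Next we compute the principal parts at $\sigma(A)$. Put
$$v=Ye_r,\qquad u^{\mathsf T}=(\beta_2\cdots\beta_r,\ \beta_3\cdots\beta_r,\ \dots,\ \beta_r,\ 1)\,Y^{-1}.$$
These are analytic near $\sigma(A)$, with $v_r=1$ and $u_1=\varphi\Theta_1\Theta_{r+1}/\Theta$. Modulo functions analytic near $\sigma(A)$, (3.1) gives $1/(\Theta R)\equiv1/(\alpha R)$ and
$$\Gamma\equiv\frac\omega2\,\frac{vu^{\mathsf T}}R,\qquad a\equiv\frac\omega2\,\frac u{\Theta_{r+1}R},\qquad\tilde a\equiv\frac{\varphi\,\Theta_{r+1}v}{(1+\alpha)R}.\tag{3.12}$$
Let $U$ have columns $\frac\omega2(u_j/\Theta_{r+1})(A)\,b$, and let $Q$ have rows $b^*(\Theta_{r+1}v_j)(A)$. By Lemma 2.4, the two sides of each identity in (3.11) have the same principal parts. They also agree at infinity, so they are equal. ∎

#### 3.3.2. Spectrum and conditioning analysis

**Theorem 3.7.** *Let $\alpha$ be regular, and let $\alpha$ and $\varepsilon_M$ be sufficiently small in terms of $r$. Then $C=A-UQ$ has the same eigenvalues as $A_\omega$, and*
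$$\kappa(C)\lesssim\alpha^{-1/(r+1)}.$$
*For $\operatorname{Re}\lambda\le0$, the matrix $E_C$ has the same eigenvalues as $E_\omega$, and $\|E_C^{j+r}\|\lesssim\|E_\omega^j\|$ for all $j\ge1$.*

*Proof.* By (3.11) and (3.1),
$$\det(\lambda-C)=\det(\lambda-A)\det\Gamma=\det(\lambda-A_\omega).$$
The Woodbury formula gives
$$(\lambda-C)^{-1}=(\lambda-A)^{-1}-(\lambda-A)^{-1}U(I-H)Q(\lambda-A)^{-1}.\tag{3.13}$$

*The iteration matrix.* From (3.13) and (3.11),
$$E_C=(\lambda-A)^{-1}U(I-H)Q,\qquad Q(\lambda-A)^{-1}U(I-H)=H.$$
Hence $E_C$ has the eigenvalues $g,0,\dots,0$. Since $H^r=gH^{r-1}$,
$$E_C^{j+r}=g^j(\lambda-A)^{-1}U(I-H)H^{r-1}Q .$$
By (3.12), the columns of $U$ are $(Ra_l)(A)b$, and the rows of $Q\varphi(A)$ are $(1+\alpha)b^*(R\tilde a_l)(A)$. The functions $Ra_l$ and $R\tilde a_l$ have no poles in $\mathbb C_+$. So Lemma 2.4 and (3.8) give
$$\|(\lambda-A)^{-1}U\|\lesssim\|(\lambda-A)^{-1}b\|,\qquad\|Q\|\lesssim\|b\|.$$
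Also $\|H\|\lesssim1$ for $\operatorname{Re}\lambda\le0$. With (3.2) we obtain
$$\|E_C^{j+r}\|\lesssim|g|^j\|E_\omega\|/\omega\lesssim\|E_\omega^j\|.$$

*The spectral projectors.* Let $\lambda_k\in\Lambda_i$, and put $i'=\min(i,r)$ and $s=2\operatorname{Re}\lambda_k$. By (3.10), the residue of $H$ at $\lambda_k$ is $\xi\eta^{\mathsf T}$, where
$$\xi=W_i(\lambda_k)e_{i'},\qquad\eta^{\mathsf T}=\big(\operatorname{Res}g\ e_{i'}^{\mathsf T}+\operatorname{Res}\beta_i\ e_{i-1}^{\mathsf T}\big)W_i(\lambda_k)^{-1}.$$
The term with $\beta_i$ is present only for $2\le i\le r$. Lemma 3.1 and (3.3) give
$$|\operatorname{Res}g|=\frac{s\alpha}{(1-\alpha)\delta_k}\lesssim s,\qquad|\operatorname{Res}\beta_i|\le\frac1{|\Theta_i'(\lambda_k)|}=\frac s{\delta_{k,i}}.\tag{3.14}$$

By (3.13), the spectral projector of $C$ at $\lambda_k$ is
$$\Pi_k=(\lambda_k-A)^{-1}U\xi\ \eta^{\mathsf T}Q(\lambda_k-A)^{-1}.$$
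Part 2 of Lemma 2.4, the resolvent identity and (3.11) yield
$$\|(\lambda_k-A)^{-1}U\xi\|=\Big\|\frac{(a(\lambda)-a(\lambda_k))^{\mathsf T}\xi}{\lambda-\lambda_k}\Big\|_{L^2}\lesssim\frac{1+|a(\lambda_k)^{\mathsf T}\xi|}{\sqrt s}.$$
The other factor is estimated in the same way, using $\tilde a$ and (3.8). Therefore
$$\|\Pi_k\|\lesssim s^{-1}\big(1+|a(\lambda_k)^{\mathsf T}\xi|\big)\big(\|\eta\|+|\eta^{\mathsf T}\tilde a(\lambda_k)|\big).\tag{3.15}$$

Taking residues in $\Gamma(I-H)=(I-H)\Gamma=I$ shows that $\Gamma(\lambda_k)\xi=0$ and $\eta^{\mathsf T}\Gamma(\lambda_k)=0$. Thus $a(\lambda_k)^{\mathsf T}\xi=0$ unless $i=r+1$, and $\eta^{\mathsf T}\tilde a(\lambda_k)=0$ unless $i=1$. In these two exceptional cases $\|\eta\|\lesssim|\operatorname{Res}g|$, and the diagonal entry $1/(1-g)$ of $(I-H_i)^{-1}$ gives
$$|a(\lambda_k)^{\mathsf T}\xi|=\frac1{|\operatorname{Res}g|\,|\Theta_{r+1}'(\lambda_k)|}\quad(i=r+1),\qquad|\eta^{\mathsf T}\tilde a(\lambda_k)|=\frac1{|\Theta_1'(\lambda_k)|}\quad(i=1).$$
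In every case, (3.14), (3.15) and (3.4) give
$$\|\Pi_k\|\lesssim1/\delta_{k,i}\le(8m/\alpha)^{1/(r+1)}.$$

Finally, scale an eigenvector matrix $V$ so that its $k$th column and the $k$th row of $V^{-1}$ have equal norms. Then $\operatorname{Cond}_2(V)\le\|V\|_F\|V^{-1}\|_F=\sum_k\|\Pi_k\|$. ∎

## 4. Lower bounds and the optimal exponent

A clustered spectrum forces $\Theta_C$ to be close to $R$, and hence to $e^{-1/\lambda}$ on part of the real axis. So some Cayley transform of $C$ has a very small determinant. If the perturbation has low rank, only a few singular values can account for this.

**Lemma 4.1.** *Let $q\ge1$, and let $\rho\ge M\varepsilon_M$ be sufficiently small in terms of $q$. Suppose that*

- *$\sigma(C)\subset\mathbb C_+$ and $|\Theta_C-R|\le4q\rho$ on $\mathbb C_+$;*
- *$\operatorname{Re}w^*Cw=0$ for all $w$ in a subspace of codimension at most $q$.*

*Then $\kappa(C)\ge c\,\rho^{-1/q}/\log(1/\rho)$ with an absolute constant $c>0$.*

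*Proof.* Put $L=\log(1/\rho)$, so that $2\le L\le\pi\sqrt{M/2}$. By Lemma 2.3, $|\Theta_C(1)|\ge\frac13$ and
$$|\Theta_C(x)|\le(1+2\pi^2c_0+4q)\rho\qquad\text{for }x\in\Big[\frac1{2L},\frac1L\Big].\tag{4.1}$$

We choose $x$ away from the spectrum. The bound at $1$ implies
$$\sum_{\lambda\in\sigma(C)}\big(1-p(1,\lambda)^2\big)\le2\log3 .$$
By (2.4), fewer than $9L$ eigenvalues satisfy both $\operatorname{Re}\lambda\ge1/(4L)$ and $|\lambda|\le1$. Some $x$ in the interval of (4.1) has distance at least $1/(36L^2)$ from these. Its distance from the other eigenvalues is at least $1/(4L)$. So $p(x,\lambda)\ge1/(72L+1)$ for all $\lambda\in\sigma(C)$.

Let $\Psi=(C-x)(C+x)^{-1}$. Diagonalizing $C$ gives
$$\|\Psi^{-1}\|\le(72L+1)\,\kappa(C).\tag{4.2}$$
On the other hand, for $z=(C+x)w$ we have $\|z\|^2-\|\Psi z\|^2=4x\operatorname{Re}w^*Cw$. Thus $\Psi$ is isometric on a subspace of codimension at most $q$, and at most $q$ of its singular values are below $1$. Since $|\det\Psi|=|\Theta_C(x)|<1$, it follows that
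$$\|\Psi^{-1}\|\ge|\Theta_C(x)|^{-1/q}.$$
Combine this with (4.1) and (4.2), and note that $(1+2\pi^2c_0+4q)^{1/q}$ is bounded in $q$. ∎

**Theorem 4.2.** *There is an absolute constant $c>0$, and for each $r\ge1$ there are $\rho_r,c_r>0$, such that the following holds whenever $M\varepsilon_M\le\rho\le\rho_r$.*

1. *Every $(r,\rho)$-admissible $G$ satisfies*
$$\kappa_D(G)\ge\frac{c\,\rho^{-1/(r+1)}}{\log(1/\rho)},\qquad\kappa(G)\ge m^{-c_r}\rho^{-1/(r+1)}.$$
2. *There are $(r,\rho)$-admissible matrices $G$ and $G'$ with*
$$\kappa_D(G)\le m^{c_r}\rho^{-1/(r+1)},\qquad\kappa(G')\le m^{c_r}\rho^{-1/(r+1)}.$$
*For some $\omega\in[\rho/8,\rho/2]$, both have the eigenvalues of $S(\omega)D$. Both give the same preconditioned spectrum as $\mathcal P(\omega)$ for every $K$ with spectrum in the closed left half-plane.*
3. *For $\omega=\rho$, the time matrix of $\mathcal P(\omega)$ satisfies*
$$\kappa_D(S(\omega)D)\ge\frac{c}{\omega\log(1/\omega)},\qquad\kappa(S(\omega)D)\ge\frac{m^{-c_r}}\omega .$$

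*Proof.* Both $Z=D^{1/2}$ and the matrix $Z=Z_0$ of Lemma 2.2 satisfy $ZI^{(-1)}DZ^{-1}=A$.

*Part 1.* Put $C=ZGZ^{-1}$ for either choice of $Z$. Then $\operatorname{Re}w^*Cw=0$ on $\ker(C-A)\cap b^\perp$, which has codimension at most $r+1$.

Let $F(\lambda)=\det(\lambda-A)/\det(\lambda-C)$. For $\lambda\in\mathrm i\mathbb R\setminus\{0\}$, admissibility with $K=1/\lambda$ shows that $F(\lambda)$ is a product of at most $r$ numbers within distance $\rho$ of $1$. Hence
$$(1-\rho)^r\le|F|\le(1+\rho)^r,\qquad|\arg F|\le r\arcsin\rho<\pi/2 .$$
Since $A$ is invertible and $F$ is bounded near $0$, the matrix $C$ is invertible too. The argument principle now shows that $C$ has as many eigenvalues in $\mathbb C_+$ as $A$ has. So $\sigma(C)\subset\mathbb C_+$.

On $\mathrm i\mathbb R$ we have $\Theta_C/R=\bar F/F$, and therefore $|\Theta_C-R|\le2r\arcsin\rho\le\pi r\rho$. The maximum principle extends this bound to $\mathbb C_+$. Lemma 4.1 thus applies with $q=r+1$. The choice $Z=D^{1/2}$ gives the bound for $\kappa_D$. The choice $Z=Z_0$ gives the bound for $\kappa$, because $\operatorname{Cond}_2(Z_0)\log(1/\rho)\lesssim1$.

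*Part 2.* Choose a regular $\alpha\in[\rho/8,\rho/4]$, and take $C$ from Theorem 3.3 or Theorem 3.7. Put $G=D^{-1/2}CD^{1/2}$ and $G'=Z_0^{-1}CZ_0$. Both are admissible by (3.2), since $2\alpha/(1-\alpha)\le\rho$. The remaining claims follow from these two theorems and Lemma 2.2.

*Part 3.* We have $\operatorname{Re}w^*A_\omega w=0$ on $b^\perp$, and (3.1) gives $|\Theta-R|\le2\omega$ on $\mathbb C_+$. Apply Lemma 4.1 with $q=1$, and then Lemma 2.2. ∎

**Remark 4.1.** The proof shows why $\mathcal P(\omega)$ is not optimal. A rank-one perturbation can raise the codimension $q$ in Lemma 4.1 to two. The perturbation $-\frac\omega2bb^*$ is parallel to the Hermitian part of $A$, so it leaves $q=1$.

**Remark 4.2.** Some restriction on the perturbation is necessary in part 1. Deleting the off-diagonal part of a Schur form of $A$ gives a normal matrix $C$ for which all preconditioned eigenvalues equal $1$.

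## 5. Conclusion

For perturbations of fixed rank $r$ and radii $M\varepsilon_M\le\rho\le\rho_r$, the best eigenvector condition number of a Sinc-Nyström preconditioner is $\rho^{-1/(r+1)}$, up to powers of $m$. This determines the exponent whenever $\log(1/\rho)/\log m\to\infty$ in that range, for example when $\rho$ is a fixed power $\varepsilon_M^\theta$ with $0<\theta<1$. The optimum is reached without changing the shifts or the preconditioned spectrum of $\mathcal P(\omega)$.

We have not optimized the powers of $m$, and the lower bound does not cover preconditioners that cluster the spectrum only for parabolic problems. The new time matrices are complex in general. They are formed once, independently of $K$, but we have neither analyzed the roundoff in this setup step nor run numerical experiments.
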